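# Finite-Time Convergence of Smoothed Particle Hydrodynamics with Adaptive Smoothing Lengths

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothed particle hydrodynamics (SPH) has been used to simulate compressible gases since 1977. Its convergence theory is much narrower than its use. The existing theorems keep one smoothing length for all particles, and those that allow polynomially many particles treat only the pressure law $p\propto\rho^2$. We prove that standard variational SPH with the Gaussian kernel converges to every classical, vacuum-free periodic solution of the full Euler equations of an ideal gas. The result covers every adiabatic exponent $\gamma>1$, every dimension $d\ge2$, and both fixed and density-adaptive smoothing lengths. It suffices that the number of neighbours tends to infinity, however slowly, and no arrangement of particles can do without this condition. The proof borrows a device from the analysis of stochastic interpolants: derivatives of a Gaussian-smoothed law are written as conditional moments of the latent variable. We control these moments by the amount of volume that the particles fail to fill.

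## 1. Introduction

SPH (Lucy, 1977; Gingold & Monaghan, 1977) replaces a gas by $N$ particles. Each particle estimates its density with a kernel and is accelerated by the resulting pressure. In the formulation that is now standard in astrophysics, each particle also adapts the width of its kernel to its own density (Springel & Hernquist, 2002; Monaghan, 2002; Price, 2012).

Convergence heads the list of grand challenges for the method (Vacondio et al., 2021). Formal arguments and experiments indicate that three limits must be taken together: $N\to\infty$, the resolution $\varepsilon\to0$, and the number of neighbours $N\varepsilon^d\to\infty$ (Rasio, 2000; Zhu et al., 2015). This raises the following question.

> **Does SPH converge to the compressible Euler equations as soon as the resolution tends to zero and the number of neighbours tends to infinity?**

Two kinds of rigorous results are available. The first lets $N\to\infty$ at a fixed smoothing length, with constants that blow up as that length shrinks (Di Lisio et al., 1998; Evers et al., 2018). The second takes a joint limit for $p\propto\rho^2$ (Oelschläger, 1991; Franz & Wendland, 2018, 2021). In that case SPH is a system with pair interactions, and its energy is a quadratic form.

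For other pressure laws, or with adaptive lengths, the interaction is a many-body one. The particles also lose their initial order, so consistency cannot be checked by a quadrature formula. The estimates have to hold for arbitrary configurations, including those with clumps and voids.

Liu et al. (2025) met a similar difficulty in generative modeling, where they needed to differentiate a Gaussian-smoothed law about which nothing regular is known. They expressed its derivatives, including those caused by a changing noise scale, through conditional moments of the Gaussian latent variable. We apply this idea at each particle. The SPH divergence becomes a ratio of conditional moments, and its error is governed by the deviation of the latent's conditional second moment from the identity. A volume inequality then shows that a suitable relative energy controls this deviation.

**Our contributions.**

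(i) We prove a finite-time error bound for SPH and the full Euler system, with constants independent of $N$ and $\varepsilon$ (Theorem 4.4). To our knowledge, it is the first convergence theorem for SPH gas dynamics with adaptive smoothing lengths. For a fixed length, it is the first with polynomially many particles beyond $p\propto\rho^2$.

(ii) We show that the SPH volumes of any configuration add up to at most the volume of the domain, even with adaptive lengths. The deficit bounds the failure of the kernels to form a partition of unity (Proposition 4.1).

(iii) We identify the exact condition on the number of neighbours. As $\varepsilon\to0$, the condition $N\varepsilon^d\to\infty$ is sufficient for quasi-uniform initial particles (Corollary 5.2) and necessary for any particles (Proposition 5.3).

## 2. Related Works

**Convergence and Stability of SPH.** Besides the works above, Ben Moussa & Vila (2000) prove convergence of an SPH-type scheme for scalar conservation laws. Swegle et al. (1995) show that the sign of the stress matters for linear stability. Dehnen & Aly (2012) relate the absence of particle pairing to a nonnegative Fourier transform of the kernel and to overestimation of the density. Proposition 4.1 is a nonlinear statement of this overestimation. For a fixed length, its volume bound is also close to the maximum diversity theorem of Leinster & Roff (2021).

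**Relative Energy and Other Particle Methods.** We use the relative energy method of Dafermos (1979). Gallouët et al. (2022) apply it to a different Lagrangian scheme for barotropic fluids, built on optimal transport cells. Kernel particle methods for diffusion equations are studied by Carrillo et al. (2019, 2024) and Agazzi et al. (2026). Those systems are first order and dissipative, whereas SPH is Hamiltonian.

**Gaussian Latent Variables.** Stochastic interpolants with a Gaussian latent term are due to Albergo et al. (2023). The identities used by Liu et al. (2025) belong to the family of Tweedie formulas. We also use the fact that a derivative of a Gaussian mixture costs only a logarithm, which is familiar in empirical Bayes theory (Jiang & Zhang, 2009; Chen & Wu, 2026). The resulting differential inequality is closed as in Yudovich (1963).

## 3. Preliminaries: Smoothed Particle Hydrodynamics

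Fix $d\ge2$ and $\gamma>1$. On $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, classical solutions of the Euler equations for an ideal gas satisfy
$$
D_t\rho=-\rho\operatorname{div}u,\qquad \rho D_tu=-\nabla p,\qquad D_tA=0,\qquad p=A\rho^\gamma, \tag{1}
$$
where $D_t=\partial_t+u\cdot\nabla$ and $A$ is a function of the specific entropy. We write $\tau=1/\rho$ for the specific volume and $e=p\tau/(\gamma-1)$ for the specific internal energy.

Particle $i\in\{1,\dots,N\}$ has mass $m=1/N$, position $x_i$, velocity $v_i$ and a constant $A_i>0$. **The index $j$ always runs over all periodic copies of the particles in $\mathbb R^d$**, including particle $i$ itself. We write $x_{ij}=x_i-x_j$, and similarly for other differences.

Let $\varphi_a$ be the density of $\mathcal N(0,aI_d)$. The SPH density is defined by
$$
\rho_i=\frac1{\tau_i}=m\sum_j\varphi_{a_i}(x_{ij}),\qquad a_i=h_i^2,\qquad h_i=h(\tau_i). \tag{2}
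$$
Given a resolution $\varepsilon\in(0,1]$, we consider two rules for the smoothing length:
$$
\text{fixed (F):}\quad h(\tau)=\varepsilon,\qquad\qquad \text{adaptive (A):}\quad h(\tau)=\varepsilon\tau^{1/d}.
$$
Under (A), equation (2) says that $\sum_j\varphi_1(x_{ij}/h_i)=N\varepsilon^d$. Every particle thus has the same weighted number of neighbours, namely $N\varepsilon^d$. This equation has a unique solution $h_i>0$ provided that no point carries mass $(2\pi)^{d/2}\varepsilon^d$ or more. We call such configurations *admissible*. Under (F), all configurations are admissible.

Set $p_i=A_i\rho_i^\gamma$ and $e_i=p_i\tau_i/(\gamma-1)$. The SPH equations are
$$
\dot x_i=v_i,\qquad 
\dot v_i=-m\sum_j\left[\frac{p_i}{\Omega_i\rho_i^2}\nabla\varphi_{a_i}(x_{ij})+\frac{p_j}{\Omega_j\rho_j^2}\nabla\varphi_{a_j}(x_{ij})\right]. \tag{3}
$$
Here $\Omega_i=1$ under (F). Under (A), $\Omega_i$ is the usual "grad-$h$" factor
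$$
\Omega_i=1+\frac{h_i}{d\rho_i}\,m\sum_j\partial_h\varphi_{h^2}(x_{ij})\Big|_{h=h_i}.
$$
Solutions with admissible initial positions exist for all time (Lemma A.2).

**Connection with Stochastic Interpolants.** Pick a particle $J$ uniformly at random and an independent $z\sim\mathcal N(0,I_d)$. Then $x_J(t)+h_i(t)z$ has the form of a stochastic interpolant with latent scale $h_i(t)$, and $\rho_i$ is its density on the torus at $x_i$. Conditioning on the value $x_i$ gives the expectation
$$
\mathbb E_i[f]=\tau_i\,m\sum_j\varphi_{a_i}(x_{ij})f_j,\qquad\text{under which } z=x_{ij}/h_i .
$$
For vectors $\xi=(\xi_1,\dots,\xi_N)$, let $\operatorname{div}_i\xi$ be the rate of change of $\log\tau_i$ when the particles move with velocities $\xi$. The calculation of Liu et al. (2025, Appendix B) gives (Lemma A.1)
$$
\operatorname{div}_i\xi=\frac{\mathbb E_i[z\cdot\xi_{ij}]}{\Omega_ih_i},\qquad\text{and under (A)}\qquad \Omega_i=\frac{\mathbb E_i|z|^2}{d}. \tag{4}
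$$
For a vector field $u$, we write $\operatorname{div}_iu$ when $\xi_k=u(x_k)$. Under (A), formula (4) gives $|\operatorname{div}_iu|\le d\operatorname{Lip}(u)$ for every admissible configuration, however irregular.

## 4. Main Results

Particle $i$ represents a volume $m\tau_i$. Unlike the cells of a mesh, these volumes need not add up to the volume of the torus. Our first result shows that the discrepancy has a sign.

**Proposition 4.1.** *For any admissible configuration and any set $I$ of particles, let $g_I(y)=m\sum_{j\in I}\tau_j\varphi_{a_j/2}(y-x_j)$. Under either (F) or (A),*
$$
\|g_I-1\|_{L^2(\mathbb T^d)}^2\le 1-m\sum_{i\in I}\tau_i .
$$

We now state the assumption on the flow.

**Assumption 4.2.** The triple $(\rho,u,A)\in C^2([0,T]\times\mathbb T^d)$ solves (1), with $\rho>0$, $A>0$ and $\int\rho=1$.

No smallness is required, and $T$ may be any time before the solution loses regularity. A bar denotes the exact solution at a particle, as in $\bar u_i=u(t,x_i(t))$. We measure the error by
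$$
\mathcal E=m\sum_i\Big[|v_i-\bar u_i|^2+|A_i-\bar A_i|^2+\Phi(\tau_i/\bar\tau_i)\Big]+\Big(1-m\sum_i\tau_i\Big),
$$
where
$$
\Phi(r)=\frac{r^{1-\gamma}}{\gamma-1}+r-\frac{\gamma}{\gamma-1}.
$$
The function $\Phi$ is strictly convex, with $\Phi(1)=\Phi'(1)=0$. By Proposition 4.1, every term of $\mathcal E$ is nonnegative.

**Assumption 4.3.** The initial configuration is admissible, $\min A(0,\cdot)\le A_i\le\max A(0,\cdot)$ for all $i$, and $\mathcal E(0)\le1$.

**Theorem 4.4.** *Under Assumptions 4.2 and 4.3, and with either rule (F) or (A), the solution of (3) satisfies*
$$
\mathcal E(t)\le C\big(\mathcal E(0)+\varepsilon\big)^{\exp(-Ct)},\qquad 0\le t\le T .
$$
*The constant $C$ depends only on $d,\gamma,T$, the $C^2$ norm of the solution, and the lower bounds of $\rho$ and $A$.*

The term $\mathcal E(0)$ is the initialization error, and it is the only place where $N$ enters. The term $\varepsilon$ accounts for the variation of the flow across one kernel. The exponent $\exp(-Ct)$ comes from a single logarithmic loss in the proof, and we do not claim that the rate is sharp. Nothing is assumed about the spacing of the particles at positive times.

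**Proof Sketch of Theorem 4.4.** There are two steps. The complete proof is in Appendices B and C.

**Step One: A Relative Energy Containing the Missing Volume.** We compare each particle with the state it would have at the exact pressure, and add the term
$$
\int p\,dx-m\sum_i\tau_i\bar p_i .
$$
Since $p>0$, a localized form of Proposition 4.1 shows that the resulting functional $H$ is comparable to $\mathcal E$, up to $O(\varepsilon)$. The equations then give
$$
\dot H=-m\sum_ip_i\tau_i\big(\operatorname{div}_iu-\operatorname{div}u(x_i)\big)+O(\mathcal E+\varepsilon).
$$

**Step Two: Bounding the Divergence Error.** By (4), the error in the divergence is, to leading order, linear in $\mathbb E_i[z\otimes z-I_d]$. Proposition 4.1 bounds the mean square of this matrix by $O(\mathcal E+\varepsilon)$, once particles of extreme density are set aside. This alone would give $\dot H\lesssim\sqrt{\mathcal E+\varepsilon}$, which does not imply convergence. However, the sum of these matrices *weighted by the volumes* $m\tau_i$ is essentially a quadratic expression in $\varepsilon\nabla g_I$. It is therefore of order $\mathcal E\log(1/\mathcal E)$, and the estimate closes.

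## 5. Choosing the Number of Neighbours

Let $\mu_t=m\sum_i\delta_{x_i(t)}$, and let $W_q$ denote the Wasserstein distances on the torus. We first bound the initialization error.

**Proposition 5.1.** *Under Assumption 4.2, there is $c>0$ with the following property. Suppose that $v_i(0)=u(0,x_i(0))$, $A_i=A(0,x_i(0))$ and $W_\infty(\mu_0,\rho(0))\le\ell$, where $\ell/\varepsilon+\varepsilon\le c$. Then Assumption 4.3 holds and $\mathcal E(0)\le C(\ell/\varepsilon+\varepsilon)$. For every $N$, there are initial positions with $\ell\le CN^{-1/d}$.*

We call such an initialization *quasi-uniform* if $\ell\le C_0N^{-1/d}$ for a fixed $C_0$. For example, one may split the gas into cells of equal mass and diameter $O(N^{-1/d})$, and put one particle anywhere in each cell. Define
$$
\operatorname{Err}(t)=W_2(\mu_t,\rho(t))+m\sum_i\big(|v_i-\bar u_i|+|\tau_i-\bar\tau_i|+|e_i-\bar e_i|\big).
$$

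**Corollary 5.2.** *Under Assumption 4.2, take a quasi-uniform initialization with $\varepsilon$ and $(N\varepsilon^d)^{-1}$ sufficiently small. Then*
$$
\operatorname{Err}(t)\le C\Big((N\varepsilon^d)^{-1/d}+\varepsilon\Big)^{\frac12\exp(-Ct)},\qquad 0\le t\le T,
$$
*where $C$ may also depend on $C_0$. In particular, SPH converges uniformly on $[0,T]$ whenever $\varepsilon\to0$ and $N\varepsilon^d\to\infty$.*

The two terms balance at $\varepsilon=N^{-1/(2d)}$, where the error is $O(N^{-\exp(-Ct)/(4d)})$. This choice gives each particle $N^{1/2}$ neighbours, which is the scaling that Zhu et al. (2015) proposed on heuristic and numerical grounds.

**Comparison to a Bounded Number of Neighbours.** Simulations are often refined with $N\varepsilon^d$ held constant. In that regime the positions and the SPH densities cannot both converge, however the particles are arranged.

**Proposition 5.3.** *Let $\rho$ be a positive $C^2$ probability density on $\mathbb T^d$. Consider admissible configurations, with empirical measures $\mu$ and with $\varepsilon\to0$, such that*
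$$
W_2(\mu,\rho)+m\sum_i|\tau_i-1/\rho(x_i)|\to0 .
$$
*Then $N\varepsilon^d\to\infty$.*

Thus, for quasi-uniform admissible data with $\varepsilon\to0$, we have $\sup_{t\le T}\operatorname{Err}(t)\to0$ if and only if $N\varepsilon^d\to\infty$.

## 6. Conclusion and Future Directions

We have shown that Gaussian SPH, with fixed or adaptive smoothing lengths, converges to classical ideal gas flows exactly when the number of neighbours diverges. The latent-variable representation reduces consistency to a statement about conditional second moments, and the missing volume controls those moments.

Our results concern the untruncated Gaussian kernel, continuous time, and flows without vacuum, boundaries or shocks. Compactly supported kernels would need a replacement for Lemma B.5 and, in the adaptive case, for inequality (6). Other natural questions are the effect of artificial viscosity, and whether the exponent in Theorem 4.4 must decay with time.

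# Appendices

Appendix A proves the facts quoted in Section 3. Appendix B contains the estimates at a fixed time, including Proposition 4.1. Appendix C proves the remaining results.

## Notations

The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on the quantities listed in Theorem 4.4. Unmarked integrals and $L^2$ norms are over $\mathbb T^d$. Convolutions are over $\mathbb R^d$, with functions on the torus extended periodically. A double sum over $(i,j)$ is unchanged if we swap the two particles and replace $x_{ij}$ by $-x_{ij}$. We refer to this as *symmetry*. We abbreviate
$$
w_i=v_i-\bar u_i,\qquad \alpha_i=A_i-\bar A_i,\qquad \eta_i=|\tau_i-\bar\tau_i|,\qquad a_{ij}^+=\tfrac12(a_i+a_j),
$$
$$
\theta=\operatorname{div}u,\qquad \zeta_i=\operatorname{div}_iu-\bar\theta_i .
$$

## A. Supplementary Details for Section 3

Under (A), the function $h\mapsto m\sum_j\varphi_1(x_{ij}/h)$ has a positive derivative, because the sum includes periodic copies. It increases from $(2\pi)^{-d/2}\mu(\{x_i\})$ to infinity. By the implicit function theorem, $h_i$ is well defined and smooth on the open set of admissible configurations.

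**Lemma A.1.** *Formula (4) holds. Moreover, solutions of (3) satisfy, for all $\xi$,*
$$
\sum_i\dot v_i\cdot\xi_i=\sum_ip_i\tau_i\operatorname{div}_i\xi,\qquad \dot e_i=-p_i\tau_i\operatorname{div}_iv. \tag{5}
$$

*Proof.* Move the particles with velocities $\xi$. With $z=x_{ij}/h_i$,
$$
\frac{d}{dt}\log\varphi_{a_i}(x_{ij})=\frac{\dot h_i}{h_i}\big(|z|^2-d\big)-\frac{z\cdot\xi_{ij}}{h_i}.
$$
Differentiating (2) therefore gives
$$
-\operatorname{div}_i\xi=\frac{\dot h_i}{h_i}\big(\mathbb E_i|z|^2-d\big)-\frac{\mathbb E_i[z\cdot\xi_{ij}]}{h_i}.
$$
Under (F), $\dot h_i=0$. Under (A), $\dot h_i/h_i=d^{-1}\operatorname{div}_i\xi$ and $\Omega_i=1+(\mathbb E_i|z|^2-d)/d$. This proves (4), which can also be written as
$$
\operatorname{div}_i\xi=-\frac{m\tau_i}{\Omega_i}\sum_j\nabla\varphi_{a_i}(x_{ij})\cdot\xi_{ij}.
$$
Multiply by $p_i\tau_i$, sum over $i$ and use symmetry to get the first identity in (5). The second follows from $\partial e_i/\partial\tau_i=-p_i$. ∎

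**Lemma A.2.** *For admissible initial positions, (3) has a unique global solution.*

*Proof.* By (5), the energy $\sum_i(\frac12|v_i|^2+e_i)$ is conserved. Hence the velocities stay bounded, and $h_i\ge h_*$ for some $h_*>0$ that may depend on $N$ and $\varepsilon$. This suffices under (F). Under (A), the configuration stays in the compact set on which $m\sum_j\varphi_1(x_{ij}/h_*)\le\varepsilon^d$ for all $i$. Every configuration in this set is admissible, by the strict monotonicity noted above. ∎

## B. Bounding the Volumes and Conditional Moments

### B.1 The Volume Inequality

*Proof of Proposition 4.1.* We claim that for every $x\in\mathbb R^d$,
$$
\tau_i\tau_j\,\varphi_{a_{ij}^+}(x)\le\tfrac12\big[\tau_i^2\varphi_{a_i}(x)+\tau_j^2\varphi_{a_j}(x)\big]. \tag{6}
$$
Under (F), this is the inequality between the arithmetic and geometric means. Under (A), we have $\tau_i^2=\varepsilon^{-2d}a_i^d$ and $\tau_i\tau_j\le\varepsilon^{-2d}(a_{ij}^+)^d$. It is then enough to show that
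$$
a\mapsto a^d\varphi_a(x)=(2\pi)^{-d/2}\big(a\,e^{-s/a}\big)^{d/2},\qquad s=|x|^2/d,
$$
is convex. This holds because $(ae^{-s/a})''=s^2a^{-3}e^{-s/a}\ge0$ and $d/2\ge1$.

Let $V_I=m\sum_{i\in I}\tau_i=\int g_I$. Using $\varphi_{a_i/2}*\varphi_{a_j/2}=\varphi_{a_{ij}^+}$, then (6) and symmetry, and finally (2), we obtain
$$
\int g_I^2=m^2\sum_{i,j\in I}\tau_i\tau_j\varphi_{a_{ij}^+}(x_{ij})\le m^2\sum_{i,j\in I}\tau_i^2\varphi_{a_i}(x_{ij})\le V_I .
$$
Hence $\int(g_I-1)^2\le V_I-2V_I+1=1-V_I$. ∎

### B.2 Useful Lemmas

For the rest of Appendix B, fix a time and an arbitrary admissible configuration, with the $A_i$ in the range given by Assumption 4.3. Let
$$
\tau_i^*=(A_i/\bar p_i)^{1/\gamma}
$$
be the specific volume that particle $i$ would have at the exact pressure. Then $\tau_i^*\asymp1$ and $|\tau_i^*-\bar\tau_i|\lesssim|\alpha_i|$.

Let $p_->0$ be the minimum of $p$ on $[0,T]\times\mathbb T^d$. Choose a constant $R$ so large that the function $\tau$ and all possible values of $\tau_i^*$ lie in $[2/R,R/2]$, and that
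$$
\tfrac{\gamma}{\gamma-1}\,\bar p_i\tau_i^*\le\tfrac12(e_i+p_-\tau_i)\qquad\text{whenever }\tau_i\notin[1/R,R]. \tag{7}
$$
This is possible because $e_i+p_-\tau_i\to\infty$ as $\tau_i\to0$ or $\tau_i\to\infty$. Let $G$ be the set of particles with $\tau_i\in[1/R,R]$, and let $B$ be its complement. Put $g=g_G$ and
$$
\mathcal V[F]=\int F-m\sum_i\tau_iF(x_i),\qquad \mathcal V_G[F]=\int F-m\sum_{i\in G}\tau_iF(x_i).
$$
We have $\Phi(\tau_i/\bar\tau_i)\asymp\eta_i^2$ on $G$, and $\Phi(\tau_i/\bar\tau_i)\asymp1+\tau_i+e_i$ on $B$. Therefore
$$
\mathcal E\asymp m\sum_i\big(|w_i|^2+\alpha_i^2\big)+m\sum_{i\in G}\eta_i^2+m\sum_{i\in B}(1+\tau_i+e_i)+\mathcal V[1]. \tag{8}
$$
Proposition 4.1 now gives
$$
\|g-1\|_2^2\le\mathcal V_G[1]=\mathcal V[1]+m\sum_{i\in B}\tau_i\lesssim\mathcal E. \tag{9}
$$

Let $K(x)=\varepsilon^{-d}e^{-|x|/\varepsilon}$. If $a/\varepsilon^2$ lies in a fixed compact subset of $(0,\infty)$, then by scaling
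$$
(1+|x|/\varepsilon)^3\,\big|(\varepsilon^2\partial_a)^l(\varepsilon\nabla)^k\varphi_a(x)\big|\lesssim K(x),\qquad 0\le k,l\le2. \tag{10}
$$
On $[1/R,R]$, the function $h(\cdot)/\varepsilon$ is smooth, positive and independent of $\varepsilon$. So (10) applies to all kernels attached to particles of $G$, and to their derivatives with respect to the specific volumes.

**Lemma B.1.** *For every $y\in\mathbb R^d$,*
$$
m\sum_{j\in G}(1+|y-x_j|/\varepsilon)^2K(y-x_j)\lesssim1. \tag{11}
$$
*Moreover,*
$$
m^2\sum_{i,j\in G}K(x_{ij})\,|\tau_i-\tau_j|^2\lesssim\mathcal E+\varepsilon^2. \tag{12}
$$

*Proof.* Suppose that a cube of side $\varepsilon$ contains a particle $k\in G$. By (2), the mass in this cube is at most $C\varepsilon^d\rho_k\le CR\varepsilon^d$. Summing over a grid of such cubes gives (11). For (12), use $|\tau_i-\tau_j|\le\eta_i+\eta_j+C|x_{ij}|$, together with symmetry, (11) and (8). ∎

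**Lemma B.2.** *For every Lipschitz function $F$ on $\mathbb T^d$,*
$$
(\min F)\,\mathcal V_G[1]-C\varepsilon\operatorname{Lip}(F)\le\mathcal V_G[F]\le(\max F)\,\mathcal V_G[1]+C\varepsilon\operatorname{Lip}(F).
$$

*Proof.* It suffices to prove $\mathcal V_G[F]\ge-C\varepsilon$ when $F\ge0$ and $\operatorname{Lip}(F)\le1$. The lemma then follows by homogeneity, on applying this to $F-\min F$ and to $\max F-F$.

Write $F_i=F(x_i)$. First,
$$
\int Fg=m\sum_{i\in G}\tau_iF_i+O(\varepsilon).
$$
Next, expand $\int Fg^2$ as a double sum, and replace $F(y)$ by $\frac12(F_i+F_j)$ in the $(i,j)$ term. The change in $F$ is at most $\frac12(|y-x_i|+|y-x_j|)$, so the total error is $O(\varepsilon)$ by (10) and (11). By (6) and symmetry,
$$
\int Fg^2\le m^2\sum_{i,j\in G}\frac{F_i+F_j}{2}\,\tau_i^2\varphi_{a_i}(x_{ij})+C\varepsilon\le m\sum_{i\in G}\tau_iF_i+C\varepsilon .
$$
The last step uses $F_j\le F_i+|x_{ij}|$, (11) and (2). Hence $0\le\int F(g-1)^2\le\mathcal V_G[F]+C\varepsilon$. ∎

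### B.3 Bounds on the Conditional Moments

The Gaussian identity $a\nabla^2\varphi_a(x)=(x\otimes x/a-I_d)\varphi_a(x)$ turns conditional second moments into derivatives. For $i\in G$, define
$$
M_i=\mathbb E_i\big[(z\otimes z-I_d)\mathbf 1_{j\in G}\big]=m\sum_{j\in G}\tau_ia_i\nabla^2\varphi_{a_i}(x_{ij}),\qquad \beta_i=m\sum_{j\in B}K(x_{ij}).
$$
By (10) and (11),
$$
|M_i|\lesssim1,\qquad \mathbb E_i[z\otimes z]=I_d+M_i+O(\beta_i),\qquad \mathbb E_i|z|^3\lesssim1+\beta_i. \tag{13}
$$
By symmetry, (11) and (8),
$$
m\sum_{i\in G}\beta_i\lesssim m|B|\lesssim\mathcal E. \tag{14}
$$

**Lemma B.3.** *Let $S=\nabla u$ under (F), and $S=\nabla u-\theta I_d/d$ under (A). For $i\in G$,*
$$
\zeta_i=S(x_i):M_i+O\big(|M_i|^2+\beta_i+\varepsilon\big).
$$

*Proof.* Since $u(x_i)-u(x_j)=\nabla u(x_i)x_{ij}+O(|x_{ij}|^2)$, formulas (4) and (13) give
$$
\Omega_i\operatorname{div}_iu=\bar\theta_i+\nabla u(x_i):M_i+O(\beta_i+\varepsilon).
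$$
This is the claim under (F).

Under (A), we have $\Omega_i=1+\operatorname{tr}M_i/d+O(\beta_i)$, so
$$
\zeta_i=S(x_i):M_i+(1-\Omega_i)\zeta_i+O(\beta_i+\varepsilon).
$$
By (4), $|\zeta_i|\lesssim1$. The last display then gives $|\zeta_i|\lesssim|M_i|+\beta_i+\varepsilon$. Using both bounds and $|M_i|\lesssim1$,
$$
|(1-\Omega_i)\zeta_i|\lesssim|M_i||\zeta_i|+\beta_i\lesssim|M_i|^2+\beta_i+\varepsilon. \qquad∎
$$

**Lemma B.4.** $\;m\sum_{i\in G}|M_i|^2\lesssim\mathcal E+\varepsilon^2$.

*Proof.* Since $\nabla^2\varphi_a$ has integral zero,
$$
a_i\big(\nabla^2\varphi_{a_i/2}*(g-1)\big)(x_i)=m\sum_{j\in G}\tau_ja_i\nabla^2\varphi_{a_{ij}^+}(x_{ij}).
$$
View the summand as a function of $\tau_j\in[1/R,R]$. Its derivative is $O(K(x_{ij}))$ by (10), and at $\tau_j=\tau_i$ it equals the summand of $M_i$. Therefore
$$
|M_i|\lesssim(K*|g-1|)(x_i)+m\sum_{j\in G}K(x_{ij})|\tau_i-\tau_j|.
$$
By the Cauchy–Schwarz inequality and (11),
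$$
|M_i|^2\lesssim(K*|g-1|^2)(x_i)+m\sum_{j\in G}K(x_{ij})|\tau_i-\tau_j|^2.
$$
Sum over $i\in G$, and apply (11), (9) and (12). ∎

**Lemma B.5.** *For every $\Lambda\ge1$, we have $\varepsilon^2\|\nabla g\|_2^2\lesssim\Lambda\mathcal E+e^{-\Lambda}$.*

*Proof.* Choose a constant $c_0>0$ such that $a_j/2\ge2c_0\varepsilon^2$ for all $j\in G$. Then $g=\varphi_{c_0\varepsilon^2}*\tilde g$, where
$$
\tilde g=m\sum_{j\in G}\tau_j\varphi_{a_j/2-c_0\varepsilon^2}(\cdot-x_j).
$$
By (10) and (11), $0\le\tilde g\lesssim1$. Split the Fourier series, indexed by $k\in2\pi\mathbb Z^d$, at $\varepsilon^2|k|^2=2\Lambda/c_0$. This gives
$$
\varepsilon^2\|\nabla g\|_2^2\le\frac{2\Lambda}{c_0}\|g-1\|_2^2+\|\tilde g\|_2^2\sup_{s\ge2\Lambda/c_0}se^{-c_0s}.
$$
The supremum is $O(e^{-\Lambda})$, and (9) bounds the first term. ∎

The next lemma contains the cancellation described in Step Two.

**Lemma B.6.** *Let $\Pi=pS$. For every $\Lambda\ge1$,*
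$$
\Big|m\sum_{i\in G}\tau_i\,\Pi(x_i):M_i\Big|\lesssim\Lambda\mathcal E+e^{-\Lambda}+\varepsilon .
$$

*Proof.* The matrix field $\Pi$ is bounded and Lipschitz. For $s,s'\in[1/R,R]$, put
$$
\Psi(s,s';x)=ss'\,h(s)h(s')\,\nabla^2\varphi_{(h(s)^2+h(s')^2)/2}(x).
$$
This function is symmetric in $(s,s')$ and even in $x$. The sum to be bounded is
$$
L=m^2\sum_{i,j\in G}\Pi(x_i):\Psi(\tau_i,\tau_i;x_{ij}).
$$
Replacing $\Pi(x_i)$ by $\Pi_{ij}^+=\frac12(\Pi(x_i)+\Pi(x_j))$ costs $O(\varepsilon)$, by (10) and (11). By symmetry, we may then replace $\Psi(\tau_i,\tau_i;x_{ij})$ by its average with $\Psi(\tau_j,\tau_j;x_{ij})$. Now
$$
\Psi(s,s;x)+\Psi(s',s';x)-2\Psi(s,s';x)=\int_s^{s'}\!\!\int_s^{s'}\partial_1\partial_2\Psi=O\big(|s-s'|^2K(x)\big).
$$
Together with (12), this gives
$$
L=m^2\sum_{i,j\in G}\Pi_{ij}^+:\Psi(\tau_i,\tau_j;x_{ij})+O(\mathcal E+\varepsilon).
$$

Define the vector field $q(y)=m\sum_{j\in G}\tau_jh_j\nabla\varphi_{a_j/2}(y-x_j)$, and note that
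$$
\int_{\mathbb R^d}\nabla\varphi_{a_i/2}(y-x_i)\otimes\nabla\varphi_{a_j/2}(y-x_j)\,dy=-\nabla^2\varphi_{a_{ij}^+}(x_{ij}).
$$
Expand $\int\Pi:q\otimes q$ as a double sum, and replace $\Pi(y)$ by $\Pi_{ij}^+$. As in Lemma B.2, the error is $O(\varepsilon)$. We conclude that
$$
L=-\int\Pi:q\otimes q+O(\mathcal E+\varepsilon).
$$

Finally, $|h_j-h(\tau(y))|\lesssim\varepsilon(\eta_j+|y-x_j|)$ for $j\in G$. Hence
$$
|q(y)-h(\tau(y))\nabla g(y)|\lesssim m\sum_{j\in G}K(y-x_j)\big(\eta_j+|y-x_j|\big).
$$
By the Cauchy–Schwarz inequality, (11) and (8), the squared $L^2$ norm of the right side is $O(\mathcal E+\varepsilon^2)$. So $\|q\|_2^2\lesssim\varepsilon^2\|\nabla g\|_2^2+\mathcal E+\varepsilon^2$, and Lemma B.5 finishes the proof. ∎

**Lemma B.7.** *For every $\Lambda\ge1$,*
$$
\Big|m\sum_ip_i\tau_i\zeta_i\Big|\lesssim\Lambda\mathcal E+e^{-\Lambda}+\varepsilon .
$$

*Proof.* For $i\in G$, we have $|p_i-\bar p_i|\lesssim\eta_i+|\alpha_i|$. Lemma B.3 then gives
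$$
p_i\tau_i\zeta_i=\tau_i\Pi(x_i):M_i+O\big(|M_i|^2+\eta_i^2+\alpha_i^2+\beta_i+\varepsilon\big).
$$
The sum over $G$ therefore satisfies the claimed bound, by Lemmas B.4 and B.6, (8) and (14).

For $i\in B$, recall that $p_i\tau_i=(\gamma-1)e_i$. Under (A), we have $|\zeta_i|\lesssim1$, so the sum over $B$ is $O(\mathcal E)$ by (8).

Under (F), formula (4) gives $|\zeta_i|\lesssim1+\mathbb E_i|z|^2$. Let $\kappa_i=m\sum_jK(x_{ij})$, with the sum over all particles. Then $\rho_i\lesssim\kappa_i$, and
$$
|z|^2\le8\Lambda+Ce^{-\Lambda}e^{|z|^2/4},\qquad \mathbb E_ie^{|z|^2/4}\lesssim\tau_i\kappa_i,\qquad e_i\lesssim\kappa_i^{\gamma-1}.
$$
It follows that
$$
m\sum_{i\in B}e_i|\zeta_i|\lesssim\Lambda\mathcal E+e^{-\Lambda}\,m\sum_i\tau_i\kappa_i^\gamma .
$$
To bound the last sum, split the torus into congruent cubes $Q$ with side in $[\varepsilon/2,\varepsilon]$. Let $\varepsilon^dn_Q$ be the mass in $Q$, and let $Q+l$ be the cube shifted by $l\in\mathbb Z^d$ grid steps. For $x_i\in Q$,
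$$
\rho_i\gtrsim n_Q,\qquad \kappa_i\lesssim\sum_{l\in\mathbb Z^d}e^{-|l|/2}n_{Q+l}.
$$
The first bound implies $m\sum_{x_i\in Q}\tau_i\lesssim\varepsilon^d$ and $\varepsilon^dn_Q^\gamma\lesssim m\sum_{x_i\in Q}e_i$. Young's convolution inequality and (8) now give
$$
m\sum_i\tau_i\kappa_i^\gamma\lesssim\varepsilon^d\sum_Qn_Q^\gamma\lesssim m\sum_ie_i\lesssim1+\mathcal E. \qquad∎
$$

## C. Omitted Proofs in Sections 4 and 5

### C.1 Bounds along the Particle Paths

Define
$$
b_i=e_i+\bar p_i\tau_i-\tfrac{\gamma}{\gamma-1}\bar p_i\tau_i^*=\bar p_i\tau_i^*\,\Phi(\tau_i/\tau_i^*)\ge0,
$$
and the relative energy
$$
\begin{aligned}
H&=m\sum_i\Big[\tfrac12|w_i|^2+\tfrac12\alpha_i^2+b_i\Big]+\mathcal V[p]\\
&=m\sum_i\Big[\tfrac12|w_i|^2+\tfrac12\alpha_i^2+e_i-\tfrac{\gamma}{\gamma-1}\bar p_i\tau_i^*\Big]+\int p .
\end{aligned}\tag{15}
$$
This is a $C^1$ function of time, and it does not involve the sets $G$ and $B$.

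On $G$ we have $b_i\asymp(\tau_i-\tau_i^*)^2$, and on $B$ we have $b_i\lesssim\tau_i+e_i$. By (8), (9) and Lemma B.2,
$$
m\sum_ib_i\lesssim\mathcal E,\qquad |\mathcal V[p]|+|\mathcal V[p\theta]|\lesssim\mathcal E+\varepsilon. \tag{16}
$$

**Lemma C.1.** $\;c\,\mathcal E-C\varepsilon\le H\le C(\mathcal E+\varepsilon)$.

*Proof.* The upper bound follows from (16). For the lower bound, write
$$
H=\frac m2\sum_i\big(|w_i|^2+\alpha_i^2\big)+m\sum_{i\in G}b_i+m\sum_{i\in B}\Big(e_i-\tfrac{\gamma}{\gamma-1}\bar p_i\tau_i^*\Big)+\mathcal V_G[p].
$$
Lemma B.2 gives $\mathcal V_G[p]\ge p_-\mathcal V[1]+p_-m\sum_{i\in B}\tau_i-C\varepsilon$. By (7), the last two terms of $H$ add up to at least
$$
\frac m2\sum_{i\in B}(e_i+p_-\tau_i)+p_-\mathcal V[1]-C\varepsilon .
$$
We have $e_i+p_-\tau_i\gtrsim1+\tau_i+e_i$, and $\eta_i^2\lesssim b_i+\alpha_i^2$ on $G$. The claim follows from (8). ∎

**Lemma C.2.** *At every time and for every $\Lambda\ge1$, we have $\dot H\lesssim\Lambda\mathcal E+e^{-\Lambda}+\varepsilon$.*

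*Proof.* Equations (1) imply $D_tp=-\gamma p\theta$. Hence $\frac d{dt}\int p=-(\gamma-1)\int p\theta$, and
$$
\frac{d\bar u_i}{dt}=-\bar\tau_i\nabla p+(w_i\cdot\nabla)u,\qquad
\frac{d\bar A_i}{dt}=w_i\cdot\nabla A,\qquad
\frac{d\bar p_i}{dt}=-\gamma\bar p_i\bar\theta_i+w_i\cdot\nabla p,
$$
with all gradients evaluated at $x_i$. Since $A_i$ is constant,
$$
\frac d{dt}\Big(\tfrac{\gamma}{\gamma-1}\bar p_i\tau_i^*\Big)=\tau_i^*\frac{d\bar p_i}{dt}.
$$
By (5) with $\xi=w$,
$$
\sum_i(\dot v_i\cdot w_i+\dot e_i)=-\sum_ip_i\tau_i\operatorname{div}_iu .
$$
Differentiating the second line of (15), we obtain
$$
\dot H=\mathcal R-m\sum_ip_i\tau_i\operatorname{div}_iu+\gamma m\sum_i\bar p_i\tau_i^*\bar\theta_i-(\gamma-1)\int p\theta,
$$
where
$$
\mathcal R=m\sum_iw_i\cdot\Big[(\bar\tau_i-\tau_i^*)\nabla p-(w_i\cdot\nabla)u-\alpha_i\nabla A\Big]=O(\mathcal E).
$$
Insert $\operatorname{div}_iu=\bar\theta_i+\zeta_i$, and use the identity $p_i\tau_i-\gamma\bar p_i\tau_i^*=(\gamma-1)(b_i-\bar p_i\tau_i)$. This gives
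$$
\dot H=\mathcal R-(\gamma-1)\Big(m\sum_ib_i\bar\theta_i+\mathcal V[p\theta]\Big)-m\sum_ip_i\tau_i\zeta_i .
$$
Now apply (16) and Lemma B.7. ∎

### C.2 Proof of Theorem 4.4

By Lemma C.1, there is a constant $C_1$ such that $Y=H+C_1\varepsilon$ satisfies $Y\asymp\mathcal E+\varepsilon$. Lemma C.2 gives
$$
\dot Y\le C(\Lambda Y+e^{-\Lambda})\qquad\text{for all }\Lambda\ge1 .
$$
Taking $\Lambda=1$ and using $\mathcal E(0)\le1$, Grönwall's inequality yields a constant $Y_*\ge1$ with $Y\le Y_*$ on $[0,T]$.

Now take $\Lambda(t)=\log(eY_*/Y(t))\ge1$. Then $e^{-\Lambda}\le Y$, so $\dot Y\le2C\Lambda Y$. Equivalently, $\dot\Lambda\ge-2C\Lambda$. Therefore $\Lambda(t)\ge e^{-2Ct}\Lambda(0)$, that is,
$$
Y(t)\le eY_*\Big(\frac{Y(0)}{eY_*}\Big)^{\exp(-2Ct)}.
$$
Since $Y\asymp\mathcal E+\varepsilon$, the theorem follows. ∎

### C.3 Proof of Proposition 5.1

All quantities are taken at time $0$. Let $s\in[1/R,R]$. For $|\xi|\le\ell\le\varepsilon$, estimate (10) gives
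$$
|\varphi_{h(s)^2}(x+\xi)-\varphi_{h(s)^2}(x)|\lesssim(\ell/\varepsilon)K(x).
$$
Use a coupling of $\mu_0$ and $\rho$ that moves mass by at most $\ell$, and note that $|\varphi_{h(s)^2}*\rho-\rho|\lesssim\varepsilon$. With $\lambda=\ell/\varepsilon+\varepsilon$, we get
$$
f_i(s):=s\,m\sum_j\varphi_{h(s)^2}(x_{ij})=\frac{s}{\bar\tau_i}+O(\lambda),\qquad s\in[1/R,R].
$$
Under either rule, $f_i$ is continuous and strictly increasing on $(0,\infty)$, and (2) reads $f_i(\tau_i)=1$. For small $\lambda$, this equation thus has a solution with $|\tau_i-\bar\tau_i|\lesssim\lambda$. In particular, the configuration is admissible.

Moreover, $m\sum_i\bar\tau_i=\int\tau\rho+O(\ell)=1+O(\ell)$, so $\mathcal V[1]\lesssim\lambda$. Since $w_i=0$ and $\alpha_i=0$, we obtain $\mathcal E(0)\lesssim\lambda$. This is at most $1$ when $c$ is small.

It remains to construct positions with $\ell\lesssim N^{-1/d}$. Let $n=\lfloor N^{1/d}\rfloor$. Write $N$ as a sum of $n$ integers that differ by at most one, and cut the unit cube into $n$ slabs with widths proportional to these integers. Repeat inside each slab in the next coordinate. In the last coordinate, cut each column into its allotted number of equal pieces. The result is a partition into $N$ boxes of volume $1/N$, with all sides at most $2/n$.

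The Knothe–Rosenblatt map from the uniform density to $\rho$ on the cube is Lipschitz, because $\rho$ is positive and $C^1$. It sends the boxes to cells of mass $1/N$ and diameter $O(N^{-1/d})$. Put one particle in each cell. ∎

### C.4 Proof of Corollary 5.2

Let $\lambda=(N\varepsilon^d)^{-1/d}+\varepsilon\le1$. Theorem 4.4 and Proposition 5.1 give $\mathcal E(s)\lesssim\lambda^{\exp(-Ct)}$ for all $s\le t$. By (8) and the Cauchy–Schwarz inequality, the sum in $\operatorname{Err}(t)$ is $O(\mathcal E^{1/2}+\mathcal E)$.

Let $X_t$ be the flow of $u$, and let $r_i=|x_i(t)-X_t(x_i(0))|$, computed in $\mathbb R^d$. Then $\dot r_i\le|w_i|+Cr_i$ almost everywhere, so
$$
m\sum_ir_i(t)^2\lesssim\sup_{s\le t}\mathcal E(s).
$$
The map $X_t$ is Lipschitz and pushes $\rho(0)$ forward to $\rho(t)$. Hence $W_2(\mu_t,\rho(t))\lesssim\ell+\sup_{s\le t}\mathcal E(s)^{1/2}$. Since $\ell\lesssim\lambda$, the bound follows. ∎

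### C.5 Proof of Proposition 5.3

Suppose that $N\varepsilon^d\le n_*<\infty$ along a subsequence. Choose $R$ such that $\tau=1/\rho$ takes values in $[2/R,R/2]$, and define $G$, $B$ and $g$ as before. Estimates (10) and (11) remain valid.

The hypothesis gives $m\sum_i\eta_i\to0$ and $m\sum_i\tau_i\to\int\tau\rho=1$. On $B$ we have $\tau_i\lesssim\eta_i$. Hence $\mathcal V_G[1]\to0$, and Proposition 4.1 gives $\|g-1\|_2\to0$. We can therefore choose points $y$, depending on the configuration, such that
$$
(K*|g-1|)(y)+m\sum_{j\in G}K(y-x_j)\eta_j\to0, \tag{17}
$$
because the integral of the left side over the torus tends to zero.

Consider the rescaled measures
$$
\nu=\frac1{N\varepsilon^d}\sum_{j\in G}\delta_{(x_j-y)/\varepsilon}.
$$
By (11), their masses on unit cubes are uniformly bounded. Along a further subsequence, $\tau(y)\to s\in[2/R,R/2]$ and $\nu\to\nu_\infty$ vaguely, where $\nu_\infty$ obeys the same bound. Let $a=h(s)^2/(2\varepsilon^2)$, which does not depend on $\varepsilon$. For each fixed $\xi\in\mathbb R^d$, estimates (10), (11) and (17) give
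$$
\big|g(y+\varepsilon\xi)-s(\varphi_a*\nu)(\xi)\big|\lesssim e^{|\xi|}\,m\sum_{j\in G}K(y-x_j)|\tau_j-s|\to0 .
$$
The uniform bound on unit cubes also gives $\varphi_a*\nu\to\varphi_a*\nu_\infty$ pointwise. On the other hand, (17) shows that $g(y+\varepsilon\,\cdot)\to1$ in $L^1_{\mathrm{loc}}$. Thus $\varphi_a*(s\nu_\infty-d\xi)=0$. The Fourier transform of $\varphi_a$ has no zeros, so $\nu_\infty=s^{-1}d\xi$ as tempered distributions.

Take a ball $U$ with $\nu_\infty(U)=1/(2n_*)$. Its boundary is $\nu_\infty$-null, so $\nu(U)\to1/(2n_*)$. But every atom of $\nu$ has mass at least $1/n_*$, so $\nu(U)$ is either zero or at least $1/n_*$. This is a contradiction. ∎
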